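\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\Prob{{\mathbb{P}}}
\def\Jmpc{{J_\infty^{\mathrm{MPC}}}}
\def\xmpc{{x^{\mathrm{MPC}}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{\LARGE \bf Optimal Worst Case Performance Estimates for Continuous Time Nonlinear MPC with Random Control Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In networked model predictive control, the time for which a computed input stays in use is often random. For continuous time schemes without terminal constraints or costs, we derive from a growth bound on the value function an explicit performance index for the distribution of this control horizon. A positive index bounds the expected closed loop costs and, for bounded control sets, implies almost sure convergence. For exponentially controllable systems with overshoot $C>1$ and decay rate $\mu$, we find a distribution whose worst case guarantee no rule for selecting control horizons can improve. This guarantee is finite if and only if the prediction horizon $T$ satisfies $\mu T>C(1-e^{-\mu T})$, whereas every sequence of control horizons fixed in advance needs $\mu T>2\ln(2^C-1)$.
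\end{abstract}

\section{Introduction}

When a control loop is closed over a communication network, new inputs reach the actuator at irregular times. Model predictive control (MPC) copes well with this, because each optimization produces an input on a whole prediction horizon $T$ which can be buffered until its successor arrives. The length $\delta$ of the piece that is actually used, the control horizon, then changes from step to step.

We study such schemes in continuous time and without terminal constraints or costs. Building on the discrete time theory of \cite{G09,GPSW10}, Reble and Allg\"ower \cite{RA12} obtained a performance index $\alpha_{T,\delta}$ for fixed $\delta$, see also \cite{WRGA14,CGW19}. Gr\"une, Pannek, and Worthmann \cite{GPW12} proved for exponentially controllable systems that the guarantee for a short control horizon $\underline\delta$ extends to all sequences in $[\underline\delta,T-\underline\delta]$. Time variation thus does no harm, but the resulting index is at most $\alpha_{T,T/2}$. Algorithms which select $\delta$ online were developed in \cite{PW11,BPW14} and, for semidefinite costs and sufficiently large $T$, recently in \cite{AR26}. Random dropouts were treated in discrete time by Lyapunov inequalities in expectation, cf.~\cite{QN12} and, without terminal conditions, \cite{RQA13}.

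Our goal is to show that random variation improves the worst case guarantee, and to determine exactly by how much. Under a general growth bound, we extend the theorem of \cite{GPW12} to random control horizons in $(0,T)$ by means of an explicit index which equals $\alpha_{T,\delta}$ for point masses. For exponential controllability with overshoot $C>1$ and any prescribed maximal control horizon, we then give an optimal distribution. Its bound on the expected costs cannot be improved even by rules which know the system and its state. Whenever this bound is finite, it is strictly better than the true worst case of every sequence fixed in advance.

Several ingredients have precedents. The comparison controls in our upper estimate are those of \cite{G09,RA12}, and turning extremal cost profiles into counterexamples is an idea from \cite{G09}. Locating a cheap state by averaging along the prediction is a known device, cf.~\cite{GMTT05,AR26}. Random synchronization times were used against an adversary in \cite{LGW19}, for a different algorithm in online optimization.

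Section \ref{SecSetting} describes the scheme and Section \ref{SecRecap} collects the known estimates. Our results are proved in Section \ref{SecResults} and evaluated for specific distributions in Section \ref{SecExample}, which is followed by conclusions.

\section{Problem setting}\label{SecSetting}

Let the plant be given by
\begin{equation}\label{System}
\dot x(t)=f(x(t),u(t))
\end{equation}
with $f:\R^n\times\R^m\to\R^n$ continuous and locally Lipschitz in $x$. A measurable, locally bounded control $u$ is admissible for $\hat x$ on an interval if the solution $x(\cdot;\hat x,u)$ exists there and state and control remain in given sets $X\subset\R^n$ and $U\subset\R^m$. Let $(x^\star,u^\star)\in X\times U$ be an equilibrium. The running costs $\ell\ge0$ are continuous, vanish at $(x^\star,u^\star)$, and satisfy
\[
\ell^\star(x):=\inf_{u\in U}\ell(x,u)\ge\eta(\|x-x^\star\|)
\]
for some $\eta\in\mathcal K_\infty$. For $t\in[0,\infty]$ we set
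\[
V_t(\hat x):=\inf_u\int_0^t\ell(x(s;\hat x,u),u(s))\,ds,
\]
where $u$ ranges over the admissible controls. This value is nondecreasing in $t$. Throughout, $T>0$ is fixed and the infimum defining $V_T(\hat x)$ is assumed to be attained for all $\hat x\in X$. In order to pass from costs to pointwise bounds on the state, and only for this purpose, we use the condition
\begin{equation}\label{Reg}
f\text{ is bounded on }K\times U\text{ for each compact }K\subset\R^n,
\end{equation}
which holds whenever $U$ is bounded.

A sequence of control horizons consists of numbers $\delta_i\in(0,T]$, $i\in\N_0$, such that the update times $t_i:=\delta_0+\dots+\delta_{i-1}$ tend to infinity. Starting from $x_0\in X$ and $t_0=0$, the MPC scheme repeats two steps:
\begin{itemize}
\item Compute a minimizer $u_i$ for $V_T(x_i)$.
\item Apply $u_i(t-t_i)$ for $t\in[t_i,t_{i+1})$, which leads to the state $x_{i+1}:=x(\delta_i;x_i,u_i)$.
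\end{itemize}
We write $\xmpc(\cdot)$ for the closed loop solution and $\Jmpc(x_0)$ for the integral of $\ell$ along the closed loop over $[0,\infty)$. This is the nominal behavior of a prediction consistent networked scheme, cf.~\cite{GPW12}.

Random control horizons are described by a filtration $(\mathcal F_i)$ such that $x_i$ and $u_i$ are $\mathcal F_i$-measurable and $\delta_i$ is $\mathcal F_{i+1}$-measurable. We denote the conditional distribution of $\delta_i$ given $\mathcal F_i$ by $\nu_i$. It may depend on the past and on $u_i$. The initial state is deterministic, $t_i\to\infty$ is required almost surely, and $V_T$ and the choice of minimizers are taken to be measurable. Deterministic sequences correspond to point masses $\nu_i$.

\section{Recap}\label{SecRecap}

All our upper estimates rest on the following growth bound, cf.~\cite{BPW14,CGW19}.
\begin{assumption}\label{AssB}
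There is a nondecreasing function $B:(0,T]\to(0,\infty)$ with $V_t(x)\le B(t)\ell^\star(x)$ for all $x\in X$ and $t\in(0,T]$.
\end{assumption}

We abbreviate
\[
b:=B(T),\qquad p(t):=\exp\Big(-\int_t^T\frac{ds}{B(s)}\Big).
\]
For $\delta\in(0,T)$, the index of \cite{RA12} is
\begin{equation}\label{AlphaRA}
\alpha_{T,\delta}=1-\frac{p(\delta)\,p(T-\delta)}{(1-p(\delta))(1-p(T-\delta))},
\end{equation}
and we put $\alpha_{T,T}:=-\infty$. The setting of \cite{GPW12} is the following special case.
\begin{assumption}\label{AssExp}
There are $C\ge1$ and $\mu>0$ such that each $\hat x\in X$ has an admissible control $u$ on $[0,\infty)$ with $\ell(x(t;\hat x,u),u(t))\le Ce^{-\mu t}\ell^\star(\hat x)$ for all $t\ge0$.
\end{assumption}

Under Assumption \ref{AssExp} we always use $B(t)=C(1-e^{-\mu t})/\mu$, for which
\begin{equation}\label{pExp}
p(t)^C=\frac{e^{\mu t}-1}{e^{\mu T}-1}=1-\frac{B(T-t)}{b}.
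\end{equation}
The main results of \cite{GPW12} can be summarized in this way.
\begin{theorem}\label{ThmGPW}
Under Assumption \ref{AssExp}, $\alpha_{T,\delta}$ is symmetric about $\delta=T/2$ and nondecreasing on $(0,T/2]$. If $\alpha_{T,\underline\delta}\ge\overline\alpha>0$, then $\Jmpc(x_0)\le V_\infty(x_0)/\overline\alpha$ for all $x_0\in X$ and all sequences of control horizons in $[\underline\delta,T-\underline\delta]$.
\end{theorem}

The largest index available from this theorem is $\alpha_{T,T/2}$. It is positive exactly if $p(T/2)<1/2$, which by \eqref{pExp} means
\begin{equation}\label{ThresholdDet}
\mu T>2\ln(2^C-1).
\end{equation}

\section{Results}\label{SecResults}

Formula \eqref{AlphaRA} accounts for a predicted cost profile which is worst possible for one particular $\delta$. If $\delta$ is drawn after the optimization, a single profile has to serve for all its values. We therefore average over $\delta$ before taking the worst case.

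Let $\nu$ be a probability measure on $(0,T)$. For $t\in[0,T)$, let $d(t)$ be the largest element of $\{0\}\cup\operatorname{supp}\nu$ not exceeding $t$, and set
\[
\beta(t):=B(T-t+d(t)),\qquad \Lambda(t):=\int_0^t\frac{ds}{\beta(s)}.
\]
Any $\delta\in(0,T)\cap\operatorname{supp}\nu$ gives $B(\min\{\delta,T-\delta\})\le\beta\le b$. Hence
\[
g(t):=\frac{e^{\Lambda(t)}}{\beta(t)}\Big(1-\int_{(0,t]}e^{-\Lambda(s)}\,d\nu(s)\Big)
\]
is positive and bounded. By Fubini's theorem, $G(t):=\int_0^tg(s)\,ds$ equals $e^{\Lambda(t)}-1-\int_{(0,t]}(e^{\Lambda(t)-\Lambda(s)}-1)\,d\nu(s)$, that is,
\begin{equation}\label{Volterra}
\beta(t)g(t)-G(t)=\nu((t,T)).
\end{equation}

\begin{definition}
The performance index of $\nu$ is
\begin{equation}\label{AlphaNu}
\alpha_{T,\nu}:=1-\sup_{0\le\tau<T}\frac{\nu([\tau,T))}{\int_\tau^Tg(t)\,dt}\in[-\infty,1).
\end{equation}
\end{definition}

\begin{proposition}\label{PropLyap}
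Let Assumption \ref{AssB} hold and let $\alpha\le\alpha_{T,\nu}$ be real. For $\hat x\in X$ and a minimizer $\hat u$ for $V_T(\hat x)$, put $x(t):=x(t;\hat x,\hat u)$ and $A(t):=\int_0^t\ell(x(s),\hat u(s))\,ds$. Then
\begin{equation}\label{Lyap}
\int\big[V_T(x(\delta))+\alpha A(\delta)\big]\,d\nu(\delta)\le V_T(\hat x).
\end{equation}
\end{proposition}
\proof
Write $\lambda(t):=\ell(x(t),\hat u(t))$ and
\[
W(t):=A(t)+V_T(x(t))-V_T(\hat x).
\]
The claim is equivalent to
\begin{equation}\label{LyapW}
\int W\,d\nu\le(1-\alpha)\int A\,d\nu.
\end{equation}
Let $0\le s\le t<T$. Using $\hat u$ on $[s,t)$ and an arbitrary admissible control afterwards shows
\begin{equation}\label{Concat}
V_T(x(s))\le A(t)-A(s)+V_{T-t+s}(x(t)).
\end{equation}
Since $V_{T-t+s}\le V_T$, the function $W$ is nondecreasing, and $W(0)=0$. Thus $M:=W\circ d$ is nonnegative and nondecreasing, and $M=W$ on the support of $\nu$.

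We apply Assumption \ref{AssB} to the last term of \eqref{Concat} with $s=d(t)$. Because $V_T(\hat x)=A(T)$, this gives
\[
M(t)\le\beta(t)\lambda(t)-\int_t^T\lambda(s)\,ds.
\]
Multiplying by $g$, integrating, and using Fubini's theorem and \eqref{Volterra}, we get
\begin{align*}
\int_0^TgM\,dt&\le\int_0^T\lambda\,(\beta g-G)\,dt\\
&=\int_0^T\lambda(t)\,\nu((t,T))\,dt=\int A\,d\nu.
\end{align*}
For $c\ge0$, the set $I_c:=\{t\in[0,T):M(t)>c\}$ is empty or of the form $[\tau,T)$ or $(\tau,T)$. Hence \eqref{AlphaNu} yields $\nu(I_c)\le(1-\alpha)\int_{I_c}g\,dt$. Integration over $c$ gives $\int M\,d\nu\le(1-\alpha)\int_0^TgM\,dt$, and \eqref{LyapW} follows.
\endproof

With this averaged Lyapunov inequality at hand, we obtain the stability theorem.
\begin{theorem}\label{ThmMain}
Let Assumption \ref{AssB} hold and let $\overline\alpha>0$. Suppose that, almost surely, each $\nu_i$ is concentrated on $(0,T)$ and satisfies $\alpha_{T,\nu_i}\ge\overline\alpha$. Then, for all $x_0\in X$,
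\begin{equation}\label{Performance}
\E\,\Jmpc(x_0)\le V_T(x_0)/\overline\alpha\le V_\infty(x_0)/\overline\alpha.
\end{equation}
If \eqref{Reg} holds, then $\xmpc(t)\to x^\star$ almost surely, and for each $\varepsilon>0$ there is $c_\varepsilon>0$, independent of $x_0$, with
\begin{equation}\label{StabProb}
\Prob\Big(\sup_{t\ge0}\|\xmpc(t)-x^\star\|>\varepsilon\Big)\le\frac{b\,\ell^\star(x_0)}{c_\varepsilon}.
\end{equation}
The right hand side tends to zero as $x_0\to x^\star$.
\end{theorem}
\proof
Let $J_i$ be the costs incurred on $[t_i,t_{i+1})$. Proposition \ref{PropLyap} gives
\[
\E\big[V_T(x_{i+1})+\overline\alpha J_i\,\big|\,\mathcal F_i\big]\le V_T(x_i).
\]
Taking expectations and summing over $i$ proves \eqref{Performance}. Moreover, $V_T(x_i)$ is a nonnegative supermartingale.

Let $F>0$ bound $\|f(x,u)\|$ for $\|x-x^\star\|\le\varepsilon$ and $u\in U$. Consider an admissible trajectory on an interval of length $T$ whose distance to $x^\star$ exceeds $\varepsilon$ at some time. Either this distance is never below $\varepsilon/2$, or the trajectory crosses the shell $\varepsilon/2\le\|x-x^\star\|\le\varepsilon$, which takes time at least $\varepsilon/(2F)$. Its costs are therefore at least
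\[
c_\varepsilon:=\eta(\varepsilon/2)\min\{T,\varepsilon/(2F)\}.
\]
By \eqref{Performance}, the closed loop costs on $[t,t+T]$ tend to zero almost surely, which proves convergence. Applied to the predictions, the same bound shows that the event in \eqref{StabProb} implies $V_T(x_i)\ge c_\varepsilon$ for some $i$. By the maximal inequality for nonnegative supermartingales, this has probability at most $V_T(x_0)/c_\varepsilon\le b\ell^\star(x_0)/c_\varepsilon$. Finally, $\ell^\star(x_0)\le\ell(x_0,u^\star)\to0$ as $x_0\to x^\star$.
\endproof

\begin{remark}
If $\nu$ is the point mass at $\delta$, then $e^{-\Lambda(\delta)}=p(T-\delta)$ and $e^{\Lambda(\delta)-\Lambda(T)}=p(\delta)$. The supremum in \eqref{AlphaNu} is attained at $\tau=\delta$, and
\[
\int_\delta^Tg\,dt=\Big(\frac1{p(T-\delta)}-1\Big)\Big(\frac1{p(\delta)}-1\Big).
\]
Hence $\alpha_{T,\nu}=\alpha_{T,\delta}$, and the performance estimate of Theorem \ref{ThmGPW} is the case of point masses in $[\underline\delta,T-\underline\delta]$.
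\end{remark}

Next, we look for the best distribution. Since buffer sizes or robustness requirements may limit the time spent in open loop, we prescribe a maximal control horizon $\Delta\in(0,T]$. The continuous function
\[
H_\Delta(\alpha):=\frac1b\int_0^\Delta e^{-\alpha t/b}\,dt+e^{-\alpha\Delta/b}(1-p(\Delta))
\]
decreases strictly on $\R$ from $\infty$ to $0$, and $H_\Delta(1)<1$. Let $\alpha^\star_\Delta<1$ be the unique solution of $H_\Delta(\alpha)=1$. Evaluating $H_\Delta(0)$ shows
\begin{equation}\label{ThresholdRandom}
\alpha^\star_\Delta>0\quad\Longleftrightarrow\quad\Delta>b\,p(\Delta).
\end{equation}
For $\Delta=T$ this condition is simply $T>B(T)$, and $\alpha^\star_T$ is then the positive solution of $\alpha=1-e^{-\alpha T/B(T)}$.

\begin{proposition}\label{PropOptimal}
Let $\alpha=\alpha^\star_\Delta$. Let $\nu^\star_\Delta$ have the density $(1-\alpha)e^{\alpha t/b}/b$ on $(0,\Delta)$ and, if $\Delta<T$, the mass $1-p(\Delta)$ at $\Delta$. Then $\nu^\star_\Delta$ is a probability measure with index $\alpha^\star_\Delta$.
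\end{proposition}
\proof
Put $Q:=b^{-1}\int_0^\Delta e^{\alpha t/b}dt$. Multiplying $H_\Delta(\alpha)=1$ by $e^{\alpha\Delta/b}=1+\alpha Q$ gives $(1-\alpha)Q=p(\Delta)$, so the total mass is one. On $[0,\Delta)$ we have $\beta=b$, and the definition of $g$ yields $g(t)=e^{\alpha t/b}/b$. In particular, $G(\Delta)=Q$. On $[\Delta,T)$, Equation \eqref{Volterra} reads $G'(t)=G(t)/B(T-t+\Delta)$. Hence $G(T)=Q/p(\Delta)$ and
\[
(1-\alpha)\int_\Delta^Tg\,dt=1-p(\Delta).
\]
Thus the quotient in \eqref{AlphaNu} equals $1-\alpha$ for $\tau\le\Delta$ and vanishes for $\tau>\Delta$.
\endproof

If the control horizon may be selected after inspecting the prediction, as in \cite{PW11,BPW14}, nearly the same estimate holds without randomness.
\begin{corollary}\label{CorOnline}
Let Assumption \ref{AssB} hold and let $0<\overline\alpha<\alpha^\star_\Delta$. There is $\underline\delta>0$ such that, for every $\hat x\in X$ and every minimizer, some $\delta\in[\underline\delta,\Delta]$ satisfies $V_T(x(\delta))+\overline\alpha A(\delta)\le V_T(\hat x)$. Using such a $\delta$ in each step gives $\Jmpc\le V_\infty/\overline\alpha$ and, under \eqref{Reg}, asymptotic stability.
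\end{corollary}
\proof
Let $\nu=\nu^\star_\Delta$ and choose $I=[\underline\delta,\Delta]$ with $(1-\overline\alpha)\nu(I)\ge1-\alpha^\star_\Delta$. Suppose $W>(1-\overline\alpha)A$ on $I$. As $W\ge0$ and $A$ is nondecreasing,
\[
\int W d\nu>(1-\overline\alpha)\int_IA\,d\nu\ge(1-\overline\alpha)\nu(I)\int A\,d\nu,
\]
which contradicts \eqref{LyapW} with $\alpha=\alpha^\star_\Delta$. The proof of Theorem \ref{ThmMain} now applies without expectations.
\endproof

We turn to lower bounds. Fix $C>1$ and $\mu>0$, and let $\mathcal S$ be the class of all problems as in Section \ref{SecSetting} which satisfy \eqref{Reg} and Assumption \ref{AssExp} with these constants. Up to and including Proposition \ref{PropStrict}, $B$ and $p$ are those of \eqref{pExp}.

The following construction yields members of $\mathcal S$ with prescribed cost profiles. A trajectory travels along a main line, may turn into a side branch, and may finally leave for the origin. None of these decisions can be reversed.

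\begin{proposition}\label{PropRealization}
Let $S,\varepsilon>0$ and $a\in\R$. Let $h:\R\to[0,T]$ be $S$-periodic and upper semicontinuous, and put $D:=\{(s,q):0\le q\le h(s)\}$. Let $\kappa:D\to(0,\infty)$ be continuous with $\kappa(s+S,q)=e^{-aS}\kappa(s,q)$. Then there is a problem in $\mathcal S$ with $n=5$, $x^\star=0$, and an admissible trajectory $\xi$ with these properties:

(i) $\|\xi(s)\|=e^{-as}$, the running costs along $\xi$ are $\kappa(s,0)$, and $V_\infty(\xi(0))\le(b+\varepsilon)\kappa(0,0)$.

(ii) Up to null sets, the admissible controls for $\xi(s)$ on $[0,T)$ correspond to the pairs $t,q\ge0$ with $q\le h(s+t)$ and $t+q\le T$. The associated solution follows $\xi$ for the time $t$, and its costs are
\begin{align}
J(t,q)={}&\int_0^t\kappa(s+\tau,0)\,d\tau+\int_0^q\kappa(s+t,\tau)\,d\tau\nonumber\\
&+B(T-t-q)\,\kappa(s+t,q).\label{Jtq}
\end{align}
\end{proposition}
\proof
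Let $\omega:=2\pi/S$ and $L\ge\max\{\mu,C/\varepsilon\}$, and let $\mathrm j$ be the imaginary unit. We use states $x=(z,v,w,y)\in\mathbb C\times\R^3$, the control set $U=\{1,2,3,4\}$, and the closed cone
\[
X:=\{r(e^{\mathrm j\omega s},q,\sigma,0):r\ge0,\,(s,q)\in D,\,\sigma\in[0,T]\}.
\]
The globally Lipschitz dynamics are
\begin{align*}
f(x,1)&=((\mathrm j\omega-a)z,\;0,\;0,\;v+w),\\
f(x,2)&=(0,\;|z|,\;0,\;w),\\
f(x,3)&=(-\mu z,\;-\mu v,\;|z|-\mu w,\;0),\\
f(x,4)&=(-Lz,\;-Lv,\;-Lw,\;T|z|-w).
\end{align*}
On $X$, set $\ell^\star(x):=re^{as}\kappa(s,q)$. This function is well defined, continuous, positively homogeneous, and positive for $x\ne0$. Tietze's theorem on the unit sphere extends it to $\R^5$ with the same properties. Let $\ell(x,u):=\ell^\star(x)$ for $u\in\{1,2\}$ and $\ell(x,u):=C\ell^\star(x)$ for $u\in\{3,4\}$. For other real $u$, we interpolate $f$ and $\ell$ linearly and extend them constantly outside $[1,4]$.

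Consider an admissible solution starting in $X\setminus\{0\}$. Then $r=|z|$ stays positive. The constraint $y=0$ means that, almost everywhere, $u=1$ requires $q=\sigma=0$, $u=2$ requires $\sigma=0$, and $u=4$ requires $\sigma=T$. Furthermore, $q=v/r$ grows at unit rate for $u=2$, $\sigma=w/r$ grows at unit rate for $u=3$, and both have derivative zero otherwise. Hence the four control values are used in increasing order. On $[0,T)$, their admissible durations form a compact set on which the costs are continuous.

From any state we may use $u=3$ until $\sigma=T$ and $u=4$ afterwards. So this compact set is nonempty and minimizers exist. Since $L\ge\mu$, the same control verifies Assumption \ref{AssExp}.

Let $\xi(s):=(e^{(\mathrm j\omega-a)s},0,0,0)$, which is generated by $u=1$. From $\xi(0)$, the control just described costs at most $(b+C/L)\kappa(0,0)$. This proves (i). From $\xi(s)$, the value $u=4$ is not available before time $T$. Denoting the durations of $u=1$ and $u=2$ by $t$ and $q$ gives (ii).
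\endproof

Both applications of this construction use the profile
\[
\varphi(t):=p'(T-t)=\frac{p(T-t)}{B(T-t)},\qquad t\in[0,T).
\]
It satisfies $\varphi(0)=1/b$ and $\int_0^t\varphi\,d\tau=1-p(T-t)$, and thus
\begin{equation}\label{Indifference}
\int_0^t\varphi(\tau)\,d\tau+B(T-t)\varphi(t)=1.
\end{equation}
Since $C>1$, \eqref{pExp} shows $\varphi(t)\to\infty$ as $t\to T$. Below, we write $\alpha_+:=\max\{\alpha,0\}$ and $1/0:=\infty$.

\begin{theorem}\label{ThmOptimal}
Let $C>1$ and $\Delta\in(0,T]$.

(i) If $\alpha^\star_\Delta>0$, then $\nu_i\equiv\nu^\star_\Delta$ yields $\E\Jmpc\le V_\infty/\alpha^\star_\Delta$ and the stability properties of Theorem \ref{ThmMain} for every problem in $\mathcal S$.

(ii) For $0<\rho<1/(\alpha^\star_\Delta)_+$ there are a problem in $\mathcal S$ and a state $x_0$ such that $\Jmpc(x_0)>\rho V_\infty(x_0)$ for all sequences of control horizons in $(0,\Delta]$ and all choices of minimizers. If $\alpha^\star_\Delta<0$, it can also be arranged that all these closed loop solutions are unbounded.
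\end{theorem}
\proof
Part (i) follows from Theorem \ref{ThmMain} and Proposition \ref{PropOptimal}. For (ii), note that \eqref{pExp} gives $1-p(\Delta)\le B(T-\Delta)/b$, so that
\[
H_\Delta(\mu b)\le\frac{B(\Delta)/C+e^{-\mu\Delta}B(T-\Delta)}{b}<1.
\]
Consequently,
\begin{equation}\label{AlphaMu}
\alpha^\star_\Delta<\mu b.
\end{equation}
Choose $\alpha\in(\alpha^\star_\Delta,\mu b)$ with $\rho<1/\alpha_+$, and with $\alpha<0$ if $\alpha^\star_\Delta<0$. We apply Proposition \ref{PropRealization} with $S=1$ and
\[
a=\alpha/b<\mu,\quad h\equiv T-\Delta,\quad\kappa(s,q)=e^{-as}\varphi(q).
\]
We claim that every minimizer of \eqref{Jtq} has $t\ge\Delta$. As $s$ only contributes the factor $e^{-as}$, we may take $s=0$. By \eqref{Indifference}, $J(0,q)=1$, whereas $J(\Delta,T-\Delta)=H_\Delta(\alpha)<1$. This excludes $t=0$. For fixed $q\le T-\Delta$, all $t\in(0,\Delta)$ are feasible and
\[
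e^{at}\frac{\partial J}{\partial t}=\frac1b-a\int_0^q\varphi\,d\tau-\varphi(q)\,(aB+B')(T-t-q).
\]
Since $(aB+B')(r)=aC/\mu+C(1-a/\mu)e^{-\mu r}$, the right hand side is strictly decreasing in $t$. Hence $J(\cdot,q)$ has no local minimum in $(0,\Delta)$, which proves the claim.

Therefore, the closed loop from $x_0=\xi(0)$ equals $\xi$ for all control horizons in $(0,\Delta]$. Its costs are $b^{-1}\int_0^\infty e^{-as}ds=1/\alpha_+$, while $V_\infty(x_0)\le1+\varepsilon/b$. Taking $\varepsilon$ small gives the inequality. If $\alpha<0$, then $\|\xi(s)\|\to\infty$.
\endproof

One problem defeats all sequences in (ii), so this bound also applies to random, state dependent, and anticipating rules. Hence $1/(\alpha^\star_\Delta)_+$ is exactly the best worst case ratio on $\mathcal S$ that any selection of control horizons in $(0,\Delta]$ can achieve.

It remains to show that a sequence fixed in advance cannot achieve this ratio. The next two propositions do so.

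\begin{proposition}\label{PropDeterministic}
Let $C>1$, let $(\delta_i)\subset(0,T]$ be a deterministic sequence of control horizons, and put $\hat\alpha:=\sup_i\alpha_{T,\delta_i}$. For $0<\rho<1/\hat\alpha_+$ there are a problem in $\mathcal S$ and a state $x_0$ with $\Jmpc(x_0)>\rho V_\infty(x_0)$. If the sequence is periodic and $\hat\alpha<0$, some problem in $\mathcal S$ has an unbounded closed loop solution. Both assertions hold for all choices of minimizers.
\end{proposition}
\proof
Fix $\alpha\ge0$ with $\alpha>\hat\alpha$. For each value $\delta$ in the sequence, we construct a number $\theta_\delta>0$ and a continuous function $\varphi_\delta:[0,\delta]\to(0,\infty)$ with integral $A_\delta$ such that $\varphi_\delta(0)=1/b$, $\varphi_\delta(\delta)=\theta_\delta/b$, and
\begin{equation}\label{Profile}
A_\delta+\theta_\delta(1-p(\delta))<1,\qquad\theta_\delta>1-\alpha A_\delta.
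\end{equation}
Let first $\delta<T$. Formula \eqref{AlphaRA} is equivalent to
\begin{equation}\label{ThetaBar}
\bar\theta:=\frac{p(T-\delta)}{1-p(\delta)}=1-\alpha_{T,\delta}(1-p(T-\delta)).
\end{equation}
Thus $\bar\theta$ exceeds $1-\alpha(1-p(T-\delta))$. By \eqref{pExp}, it also exceeds $b\varphi(\delta)=p(T-\delta)/(1-p(\delta)^C)$. Choose $\theta_\delta<\bar\theta$ larger than both numbers. Then raise $\varphi$ near $\delta$ to obtain $\varphi_\delta\ge\varphi$ with the required end values. If $A_\delta$ is sufficiently close to $1-p(T-\delta)$, then \eqref{Profile} holds.

For $\delta=T$, choose $t^*<T$ so close to $T$ that $\theta_T:=b\varphi(t^*)>1$ and $B(T-t^*)>T-t^*$. Set $\varphi_T(t):=\varphi(\min\{t,t^*\})$. Then \eqref{Indifference} gives $A_T<1$, and \eqref{Profile} holds again.

Define $k_0:=1$ and $k_{i+1}:=\theta_{\delta_i}k_i$. For the first assertion, take $\alpha>\hat\alpha_+$ with $\rho<1/\alpha$. By \eqref{Profile},
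\[
\alpha\sum_{i<N}k_iA_{\delta_i}\ge1-k_N.
\]
If $\inf_ik_i=0$, the full series is at least $1/\alpha$. Otherwise it diverges, because $A_\delta\ge\delta\inf\varphi$, $\inf\varphi>0$, and $\sum_i\delta_i=\infty$. So we can fix $N$ with $\sum_{i<N}k_iA_{\delta_i}>\rho$. For the second assertion, take $\alpha=0$ and let $N$ be a period, so that $k_N>1$.

Continue $\delta_0,\dots,\delta_{N-1}$ periodically to all integer indices, and $t_i$, $k_i$ accordingly. This does not affect the closed loop on $[0,t_N]$. We apply Proposition \ref{PropRealization} with $S=t_N$, $e^{-aS}=k_N$, $h(t_i)=T-\delta_{i-1}$, $h=0$ elsewhere, and
\[
\kappa(t_i+\tau,0)=k_i\varphi_{\delta_i}(\tau),\qquad\kappa(t_i,q)=k_i\varphi(q)
\]
for $\tau\in[0,\delta_i]$ and $q\in[0,h(t_i)]$. The end values of $\varphi_\delta$ make $\kappa$ continuous.

Consider \eqref{Jtq} at $s=t_i$. By \eqref{Profile}, $J(\delta_i,T-\delta_i)<k_i$, and by \eqref{Indifference}, $J(0,q)=k_i$. For $0<t<\delta_i$ only $q=0$ is feasible, and \eqref{Indifference} gives $J(t,0)\ge k_i$ unless $\delta_i=T$ and $t>t^*$. In that case $J(\cdot,0)$ is strictly concave on $(t^*,T)$ and has no minimum there. Hence every minimizer has $t\ge\delta_i$.

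The closed loop from $x_0=\xi(0)$ thus follows $\xi$ on $[0,t_N]$ at costs $\sum_{i<N}k_iA_{\delta_i}$. Since $V_\infty(x_0)\le1+\varepsilon/b$, the first assertion follows for small $\varepsilon$. In the periodic case the closed loop follows $\xi$ forever, and $k_N>1$ means $a<0$.
\endproof

\begin{proposition}\label{PropStrict}
Let $C>1$ and $\delta\in(0,T)$. Then $\alpha_{T,\delta}<\alpha^\star_T$. If $\alpha_{T,\delta}\ge0$, then $\alpha_{T,\delta}<\alpha^\star_\Delta$ for all $\Delta\in[\delta,T]$.
\end{proposition}
\proof
Let $a:=\alpha^\star_T/b$ and $\tilde B(t):=\int_0^te^{-as}ds$. Then $\tilde B(T)=b$ by the definition of $\alpha^\star_T$, and $a<\mu$ by \eqref{AlphaMu}. The function $B-\tilde B$ vanishes at $0$ and $T$, and its derivative changes sign once, from positive to negative. Hence $B>\tilde B$ on $(0,T)$. Using $(\ln(e^{at}\tilde B))'=1/\tilde B$, we obtain
\begin{equation}\label{pCompare}
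p(t)>\frac{e^{-a(T-t)}\tilde B(t)}{b}=1-\frac{\tilde B(T-t)}{b}
\end{equation}
for $t\in(0,T)$. Inserting this into \eqref{AlphaRA} gives $1-\alpha_{T,\delta}>e^{-aT}=1-\alpha^\star_T$.

Now put $\alpha:=\alpha_{T,\delta}$ and $Y:=b^{-1}\int_0^\delta e^{-\alpha t/b}dt$. By the first part and \eqref{pCompare}, $Y\ge\tilde B(\delta)/b>1-p(T-\delta)$. Moreover,
\[
H_\delta(\alpha)=Y+(1-\alpha Y)(1-p(\delta)).
\]
As $\alpha<1$, the right hand side increases strictly with $Y$. By \eqref{ThetaBar}, it equals one for $Y=1-p(T-\delta)$. Hence $H_\delta(\alpha)>1$, that is, $\alpha^\star_\delta>\alpha$. If $\alpha\ge0$, then $\alpha^\star_\delta>0$, and comparing Theorem \ref{ThmOptimal}(i) for $\delta$ with Theorem \ref{ThmOptimal}(ii) for $\Delta\ge\delta$ shows $\alpha^\star_\Delta\ge\alpha^\star_\delta$.
\endproof

\begin{remark}
Let $C>1$. By Theorem \ref{ThmGPW} and Proposition \ref{PropDeterministic}, the best worst case ratio on $\mathcal S$ among sequences in $(0,\Delta]$ fixed in advance is $1/(\alpha_{T,\min\{\Delta,T/2\}})_+$. By Proposition \ref{PropStrict}, $\nu^\star_\Delta$ is strictly better whenever $\alpha^\star_\Delta>0$. For $\Delta=T$, fixed sequences admit a finite ratio exactly under \eqref{ThresholdDet}, and random ones exactly if
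\[
\mu T>C(1-e^{-\mu T}).
\]
The quotient of the two critical prediction horizons tends to $2\ln2$ as $C\to\infty$. These statements concern the whole class $\mathcal S$. An individual plant may behave much better, and for general $\nu$ we do not claim that $\alpha_{T,\nu}$ is sharp.
\end{remark}

If only almost sure convergence is required, it suffices that the update times are hard enough to predict.
\begin{proposition}\label{PropEntropy}
Let Assumption \ref{AssB} and \eqref{Reg} hold, and let $u_i$ be a measurable function of $x_i$. Suppose that $(\delta_0,\dots,\delta_{N-1})$ has a Lebesgue density $\psi_N$ for each $N$ and that, almost surely,
\[
\liminf_{N\to\infty}-\frac1N\ln\psi_N(\delta_0,\dots,\delta_{N-1})>\ln b.
\]
Then, almost surely, $V_T(x_N)$ decays exponentially in $N$ and $\xmpc(t)\to x^\star$.
\end{proposition}
\proof
In the notation of Proposition \ref{PropLyap}, we have $\int_0^TV_T(x(\delta))\,d\delta\le b\int_0^T\lambda\,dt=bV_T(\hat x)$. Integrating successively over $\delta_{N-1},\dots,\delta_0$ shows that
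\[
Z_N:=\frac{V_T(x_N)}{b^N\psi_N(\delta_0,\dots,\delta_{N-1})}
\]
satisfies $\E Z_N\le V_T(x_0)$. Hence $\sum_NZ_N/N^2$ is almost surely finite, which gives the exponential decay. Thus $\Jmpc(x_0)\le\sum_NV_T(x_N)<\infty$, and convergence follows as in Theorem \ref{ThmMain}.
\endproof

For independent, identically distributed control horizons with finite differential entropy, the law of large numbers reduces the hypothesis to this entropy being larger than $\ln B(T)$.

\section{Example}\label{SecExample}

We first consider a network without any minimal control horizon. Let $\nu$ be concentrated on $(0,\Delta]$, $\Delta<T$, with mean $\bar\delta$. From \eqref{Volterra} we get $G(\Delta)\ge\bar\delta/b$ and $G(T)\ge G(\Delta)/p(\Delta)$, and hence
\[
\alpha_{T,\nu}\ge1-\frac{b\,p(\Delta)}{\bar\delta\,(1-p(\Delta))}.
\]
Here, the mean takes over the role of $\underline\delta$ in Theorem \ref{ThmGPW}.

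Next, let $T>b$ and let $\nu$ be uniform on $(0,T)$. Then $g(t)=1/T+(1/b-1/T)e^{t/b}$ is increasing. So the supremum in \eqref{AlphaNu} is attained at $\tau=0$, and
\[
\frac1{\alpha_{T,\nu}}=1+\frac{T}{(T-b)(e^{T/b}-1)}.
\]
Under Assumption \ref{AssB} and \eqref{Reg}, with minimizers chosen as a measurable function of the state, the closed loop from any given $x_0$ therefore converges for almost every sequence in $(0,T)^{\N_0}$. In contrast, if $T<b$ in the exponential case, Theorem \ref{ThmOptimal} provides a problem in $\mathcal S$ which diverges for every sequence.

\begin{table}[!ht]
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$T$ & $\alpha_{T,T/2}$ & $\alpha^\star_{T/2}$ & uniform & $\alpha^\star_T$\\ \hline\hline
$2.0$ & $-0.16$ & $0.14$ & $0.23$ & $0.26$\\
$2.5$ & $0.20$ & $0.40$ & $0.44$ & $0.48$\\
$3.0$ & $0.44$ & $0.57$ & $0.59$ & $0.63$\\ \hline
\end{tabular}
\caption{Rounded performance indices for $C=2$ and $\mu=1$.}
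\label{TableIndices}
\end{center}
\end{table}

Table \ref{TableIndices} evaluates the formulas for $C=2$ and $\mu=1$. The critical prediction horizon is $2\ln3\approx2.20$ for fixed sequences and about $1.59$ for random ones. The column $\alpha^\star_{T/2}$ shows that a gain is possible without longer open loop phases: the distribution $\nu^\star_{T/2}$ differs from the best fixed control horizon only by sometimes updating earlier.

\section{Conclusions}

Under a growth bound on the value function, we extended the stability and performance theorem for time varying control horizons to random ones, with an explicit index for each distribution on $(0,T)$. For exponentially controllable systems with $C>1$, the distribution $\nu^\star_\Delta$ attains, in expectation, the best worst case performance that any selection of control horizons up to $\Delta$ allows. Whenever this performance bound is finite, no sequence fixed in advance attains it. Random update times can thus be used deliberately to shorten the prediction horizon needed for a nominal guarantee.

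\end{document}
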